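\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\IEEEoverridecommandlockouts
\let\proof\relax
\let\endproof\relax
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{eucal}
\usepackage{enumerate}

\newtheoremstyle{mystyle}{}{}{\itshape}{}{\bfseries}{.}{ }{}
\theoremstyle{mystyle}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Ex}[Thm]{Example}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}
\newcommand{\Mov}{\mathcal{M}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\diam}{\operatorname{diam}}

\title{\LARGE \bf On dynamic stabilization of deformation retracts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

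\begin{abstract}
We ask whether a compact strong deformation retract of a state space $X$ becomes the global attractor of a continuous semi-flow once controller states are added. Finitely many states suffice when $X$ is a connected, locally finite, finite-dimensional polyhedron, and infinitely many suffice when $X$ is a locally compact separable absolute neighbourhood retract. Our main result is that infinitely many can be needed. There is a compact two-dimensional absolute retract $X$ such that, for every finite-dimensional locally compact Hausdorff space $Z$, every continuous semi-flow on $X\times Z$ keeps the $X$-coordinate constant.
\end{abstract}

\section{Introduction}
\label{sec:intro}
This note is about the converse of a familiar obstruction to global stabilization. When a compact set $A$ is globally asymptotically stable under a continuous semi-flow on $X$, the spaces $A$ and $X$ must resemble each other. We ask to what extent that resemblance is also enough.

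The necessary conditions have a long history. The domain of attraction of an equilibrium is contractible~\cite[Thm.~21]{Sontag}, and for smooth vector fields it is Euclidean~\cite{Wilson}. For general compact attractors one has results in terms of \textit{shape}~\cite{GS,KR} and of \textit{weak deformation retracts}~\cite{MB}. Our starting point is the work of Jongeneel~\cite{J23}, who identified \textit{cofibrations} as the condition under which these results improve to a strong deformation retraction, see also~\cite{J25}.

Such theorems serve to rule out feedback laws. However, a feedback law may have states of its own. The closed loop then lives on a product $X\times Z$, or on a bundle over $X$~\cite{BK}. The homotopy obstruction survives this enlargement, but finer obstructions need not. For instance, Bing's house with two rooms is contractible, yet it follows from work of Isbell~\cite{Isbell}, see also~\cite{Gorelov}, that it is not the domain of attraction of a point. On the other hand, Dierker~\cite{Dierker} and Cohen~\cite{Cohen} showed that every compact contractible polyhedron becomes collapsible after multiplication with a cube. It is thus natural to guess that, on finite-dimensional locally contractible spaces, a deformation retract can always be stabilized by adding finitely many states.

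We show that this guess is false, and we prove two converse theorems that do hold. Let $A$ be a nonempty compact strong deformation retract of $X$.
\begin{enumerate}[(i)]
\item If $X$ is a locally compact separable absolute neighbourhood retract, then $A$ can be stabilized with $Z$ the product of the Hilbert cube and a half-line (Theorem~\ref{thm:ANR}).
\item If $X$ is a connected locally finite polyhedron of dimension at most $n$, with $n\geq 3$, then $Z=\R^{2n+4}$ suffices. Here we in fact characterize all compact sets that a Euclidean controller can stabilize (Theorem~\ref{thm:poly}).
\item There is a compact, contractible, locally contractible, two-dimensional space $X$ on which no finite-dimensional controller can move any point at all (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). Time-varying controllers and bundles are included.
\item Without local contractibility, it can happen that no controller of any dimension stabilizes $A$ (Example~\ref{ex:fan}).
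\end{enumerate}
Item~(iii) is the main result. The reason behind it is that moving a point out of a Bing house takes one more controller dimension than is already in use. If small houses occur everywhere, this demand never ends. The closest earlier example we know of is due to Melikhov \& Zaj\k{a}c~\cite{MZ}. It is a two-dimensional absolute retract whose product with a $k$-cube never embeds in a product of $2+k$ dendrites, which is a statement about embeddings rather than dynamics.

Items~(i) and~(ii) show that in Item~(iii) the dimension of the controller and the singularities of the space both matter. Their proofs combine classical tools. For~(i) these are the theorems of Chapman and Edwards on Hilbert cube manifolds~\cite{Chapman}, which were applied to attractors before, \textit{e.g.}, in~\cite{SG}. For~(ii) we adapt the constructions of flows by Garay~\cite{Garay} and G\"unther \& Segal~\cite{GS}. When $X$ is compact and $A$ is a point, (ii) is essentially Cohen's theorem~\cite{Cohen}.

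\textit{Notation and technical preliminaries}:~Maps are continuous. An \textit{absolute neighbourhood retract} (ANR) is understood to be metrizable, and an \textit{absolute retract} is a contractible ANR. The Hilbert cube is $Q:=[0,1]^{\mathbb{N}}$. By $\dim$ we mean covering dimension. We call a locally compact Hausdorff space \textit{finite-dimensional} when the dimensions of its compact subsets are bounded. For a topological disk $\Delta$ we write $\partial\Delta$ for its boundary sphere and $\mathring{\Delta}:=\Delta\setminus\partial\Delta$. For piecewise linear (PL) topology we follow~\cite{RS}.

\section{Continuous dynamical systems}
A \textit{semi-flow} on a space $Y$ is a map $\varphi:\Rp\times Y\to Y$, written $(t,y)\mapsto\varphi^t(y)$, with $\varphi^0=\mathrm{id}_Y$ and $\varphi^s\circ\varphi^t=\varphi^{s+t}$ for all $s,t\geq 0$.

\subsection{Stability}
\begin{Def}[Global attractor]
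A nonempty compact set $A\subseteq Y$ is a global attractor of $\varphi$ when:
\begin{enumerate}[(i)]
\item $\varphi^t(A)=A$ for all $t\geq 0$;
\item every neighbourhood of $A$ contains the forward orbit of some neighbourhood of $A$; and
\item every orbit eventually stays in any given neighbourhood of $A$.
\end{enumerate}
\end{Def}

\begin{Def}[Controller]
A controller is a locally compact Hausdorff space $Z$ with a base point $z_0$. It stabilizes a compact set $A\subseteq X$ when $A\times\{z_0\}$ is a global attractor of some semi-flow on $X\times Z$.
\end{Def}

We denote the two projections of $X\times Z$ by $p$ and $p_Z$. Note that any semi-flow is admitted as a closed loop. Our positive results therefore say that \textit{topology} does not obstruct stabilization, and they say nothing about limited actuation. Our negative results apply to every control system on $X$, as long as the closed loop is a continuous semi-flow.

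\subsection{Retraction theory}
A closed set $A\subseteq X$ is a \textit{strong deformation retract} when $\mathrm{id}_X$ is homotopic, relative to $A$, to a map into $A$. The inclusion $\iota_A:A\hookrightarrow X$ is a \textit{cofibration} precisely when there are a map $u:X\to[0,1]$ with $u^{-1}(0)=A$ and a homotopy, relative to $A$, from $\mathrm{id}_X$ to a map that sends $u^{-1}([0,1))$ into $A$. In a metric space, the inclusion of a strong deformation retract is always a cofibration, as one can take $u$ to be the truncated distance to $A$. We recall the main result of~\cite{J23} in the metrizable case.

\begin{Thm}[{\cite{J23}}]
\label{thm:J}
A global attractor $A$ of a semi-flow on a locally compact metrizable space $X$ is a strong deformation retract of $X$ if and only if $\iota_A$ is a cofibration.
\end{Thm}

We call $A$ an \textit{approximate deformation retract} of $X$ when, for every open $V\supseteq A$, there is a homotopy $H_s:X\to X$ with $H_0=\mathrm{id}_X$, $H_1(X)\subseteq V$ and $H_s(A)\subseteq V$ for all $s\in[0,1]$. The weak deformation retracts of~\cite{MB} have this property. The usual argument shows that controllers do not remove the obstruction in Theorem~\ref{thm:J}.

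\begin{Prop}[Necessity]
\label{prop:nec}
Let $X$ be metrizable and suppose that some controller stabilizes $A\subseteq X$. Then $A$ is an approximate deformation retract of $X$. If $\iota_A$ is a cofibration, it is a strong deformation retract.
\end{Prop}
\begin{proof}
Given $V$, choose an open $W\supseteq A\times\{z_0\}$ whose forward orbit lies in $V\times Z$. Every $x\in X$ has a neighbourhood $V_x$ and a time $t_x$ with $\varphi^{t_x}(V_x\times\{z_0\})\subseteq W$. Averaging the $t_x$ with a partition of unity gives a map $T:X\to\Rp$ such that $H_s(x):=p(\varphi^{sT(x)}(x,z_0))$ satisfies $H_1(X)\subseteq V$. Moreover, $H_s(A)\subseteq A$.

For a cofibration, take $V=u^{-1}([0,1))$ and follow $H$ by the homotopy that comes with $u$. This deforms $X$ into $A$ while keeping $A$ inside $A$, so $\iota_A$ is a homotopy equivalence. Now apply~\cite[Cor.~0.20]{Hatcher}.
\end{proof}

\section{Sufficient controllers}
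\subsection{Absolute neighbourhood retracts}
We need three facts on Hilbert cube manifolds~\cite{Chapman}. First, the product of a locally compact separable ANR with $Q$ is such a manifold (Edwards). Second, if $f:M\to N$ is a homotopy equivalence between such manifolds, then $f\times\mathrm{id}:M\times\Rp\to N\times\Rp$ is homotopic to a homeomorphism. Third, two homotopic embeddings of a compact space onto Z-sets of such a manifold differ by an ambient homeomorphism. Of Z-sets we only use that they are preserved by homeomorphisms and that compact subsets of $M\times\{0\}$ are Z-sets in $M\times\Rp$.

\begin{Thm}[Infinitely many states]
\label{thm:ANR}
Let $X$ be a locally compact separable ANR and let $A\subseteq X$ be nonempty and compact. Then $A$ is a strong deformation retract of $X$ if and only if $\iota_A$ is a cofibration and some controller stabilizes $A$. In that case $Z=Q\times\Rp$, with $z_0=(0,0)$, stabilizes $A$.
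\end{Thm}
\begin{proof}
One direction is Proposition~\ref{prop:nec}. Conversely, a strong deformation retract $A$ is a compact ANR, and $\iota_A$ is both a cofibration and a homotopy equivalence. By the first two facts, $\iota_A\times\mathrm{id}_Z$ is homotopic to a homeomorphism $h:A\times Z\to X\times Z$. By the third, we may assume that $h$ fixes $A\times\{z_0\}$ pointwise. That set is a global attractor of the semi-flow
\begin{equation*}
(a,\xi,s)\mapsto\big(a,\,e^{-\max\{t-s,0\}}\xi,\,\max\{s-t,0\}\big)
\end{equation*}
on $A\times Q\times\Rp$. Conjugate this semi-flow by $h$.
\end{proof}

\subsection{Polyhedra}
Let $X$ be a connected locally finite simplicial complex with $\dim X\leq n$, where $n\geq 3$, and put $m:=2n+3$. Embed $X$ as a closed subpolyhedron of $\R^m$. Triangulate $\R^m$ with simplices of diameter less than $1$ so that $X$ is a full subcomplex. Let $X'$ be the union of the simplices that miss $X$. The open set $U:=\R^m\setminus X'$ deformation retracts onto $X$. We first show that a controller can force the state onto a copy of $U$, much like a sliding mode.

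\begin{Lem}[Sliding]
\label{lem:slide}
If $A\subseteq X$ is a global attractor of a semi-flow on $U$, then $\R^{m+1}$ stabilizes $A$ in $X$.
\end{Lem}
\begin{proof}
Let $J$ be the set of pairs $(a,b)\in X\times X'$ that lie in a common simplex. A point of $U\setminus X$ is uniquely of the form $(1-r)a+rb$ with $(a,b)\in J$ and $0<r<1$. Put $S:=\partial[-1,1]^{m+1}$. Then
\begin{equation*}
C:=\{(a,(b-a,1)):(a,b)\in J\}
\end{equation*}
is a closed subpolyhedron of $X\times S$. Let $\Gamma\subseteq X\times\R^{m+1}$ consist of $X\times\{0\}$ and all points $(a,s\omega)$ with $(a,\omega)\in C$ and $s>0$. The map $(a,(v,s))\mapsto a+v/(1+s)$, with $v\in\R^m$ and $s\in\R$, is a homeomorphism $\Gamma\to U$ that sends $(x,0)$ to $x$. So $\Gamma$ carries a semi-flow with global attractor $A\times\{0\}$.

Triangulate $X\times S$ with $C$ as a full subcomplex. Let $\beta:X\times S\to[0,1]$ be the simplicial map that equals $1$ on the vertices of $C$ and $0$ on all others. Moving along the segments that join $\beta^{-1}(0)$ to $C$ within simplices defines a semi-flow $\chi$ with $\beta(\chi^t(\xi))=\min\{1,e^t\beta(\xi)\}$.

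Represent $(a,s\omega)\in X\times\R^{m+1}$ by $(\xi,s)$, where $\xi=(a,\omega)\in X\times S$ and $s\geq 0$. Put $T(\xi,s):=\min\{s,-\log\beta(\xi)\}$. This is a continuous function on $X\times\R^{m+1}$ with zero set $\Gamma$. Let $(\xi,s)$ move as $(\chi^t(\xi),s-t)$ for $t\leq T(\xi,s)$, and let it follow the semi-flow on $\Gamma$ afterwards. Since $T=0$ for $s=0$, this motion is well-defined and continuous. Since $T$ decreases at unit rate until it vanishes, it is a semi-flow. All orbits reach $\Gamma$, and those that start near $A\times\{0\}$ do so after a small displacement. Hence $A\times\{0\}$ is a global attractor.
\end{proof}

\begin{Lem}[Dynamics on $U$]
\label{lem:U}
Let the nonempty compact set $A$ be an approximate deformation retract of $X$, and let $X$ have the homotopy type of a finite complex. Then $A$ is a global attractor of a semi-flow on $U$.
\end{Lem}
\begin{proof}
As $\dim X\leq n$ and $n\geq 3$, Wall's results~\cite{Wall} provide a finite simplicial complex $P$ with $\dim P\leq n$ and a homotopy equivalence $f:U\to P$. Let $g_0:P\to X$ be a homotopy inverse of $f|_X$. Call $N\subseteq U$ \textit{admissible} if $A\subseteq\inte N$ and $N$ is a regular neighbourhood of $g(P)$ for a PL embedding $g$ with $f\circ g\simeq\mathrm{id}_P$. We use general position and the theory of regular neighbourhoods~\cite[Ch.~3, 5]{RS}.

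\textit{Step 1.} Let $V\subseteq U$ be open and let $K\subseteq X\cap V$ be a compact polyhedron containing $A$. Suppose $g:P\to V$ satisfies $f\circ g\simeq\mathrm{id}_P$, and $g\circ f|_K$ is homotopic in $V$ to the inclusion. Then there is an admissible $N\subseteq V$ with $K\subseteq\inte N$. Indeed, let $M$ be the simplicial mapping cylinder of a simplicial approximation to $f|_K$. The homotopy gives a map $M\to V$ that extends $g$ and the inclusion of $K$. As $2\dim M<m$, it can be approximated, relative to $K$, by a PL embedding. Since $M$ collapses to $P$, a regular neighbourhood of its image is admissible.

\textit{Step 2.} Every open $V\supseteq A$ in $U$ contains an admissible set. Take a homotopy $H$ of $X$ for the neighbourhood $V\cap X$, as in the definition of an approximate deformation retract. It keeps some compact polyhedral neighbourhood $K$ of $A$ in $X$ inside $V$. With $g:=H_1\circ g_0$ we have $g\circ f|_K\simeq H_1|_K\simeq H_0|_K$ within $V$, so Step~1 applies.

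\textit{Step 3.} Every compact subset of $U$ lies in the interior of an admissible set. Such a subset lies in a derived neighbourhood $R\subseteq U$ of a finite full subcomplex $K\supseteq A$ of $X$. Step~1, with $V=U$ and $g=g_0$, gives an admissible $N$ with $K\subseteq\inte N$. A PL isotopy of $U$ that fixes $K$ carries $R$ into $\inte N$. Pull $N$ back under this isotopy.

\textit{Step 4.} If $N'\subseteq\inte N$ are admissible, with embeddings $g'$ and $g$, then $N\setminus\inte N'$ is a collar $\partial N\times[0,1]$. Indeed, $f|_N$ is a homotopy equivalence, so $g\simeq g'$ in $\inte N$. After a small translation of $g$ their images are disjoint, and the homotopy can be taken to be a PL embedding of $P\times[0,1]$. A regular neighbourhood $N''\subseteq\inte N$ of this cylinder is a regular neighbourhood of both $g(P)$ and $g'(P)$. Thus $N$ collapses to $N''$ and further to $g'(P)$. So $N$ and $N'$ are both regular neighbourhoods of $g'(P)$, and the region between them is a collar.

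Together these steps give a homeomorphism $U\setminus A\cong\Sigma\times\R$, with $\Sigma$ compact, such that the sets $N_j:=A\cup(\Sigma\times[j,\infty))$ form a neighbourhood basis of $A$. Let the second coordinate obey $\dot r=\kappa(r)$, with $\kappa:\R\to(0,1]$ smooth. By uniform continuity on compact slabs, $\kappa$ can be taken so small that, for $j\geq 1$, points of $N_j\setminus A$ move at most $1/j$ in $\R^m$ within unit time. The semi-flow then extends continuously by the identity on $A$, and $A$ is a global attractor.
\end{proof}

\begin{Thm}[Finitely many states]
\label{thm:poly}
Let $X$ be a connected locally finite simplicial complex with $\dim X\leq n$, where $n\geq 3$. For a nonempty compact set $A\subseteq X$ the following are equivalent:
\begin{enumerate}[(i)]
\item $\R^k$ stabilizes $A$ for some $k$;
\item $A$ is an approximate deformation retract of $X$, and $X$ has the homotopy type of a finite complex;
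\item $\R^{2n+4}$ stabilizes $A$.
\end{enumerate}
If $\iota_A$ is a cofibration, they hold if and only if $A$ is a strong deformation retract of $X$.
\end{Thm}
\begin{proof}
Lemmas~\ref{lem:slide} and~\ref{lem:U} show that (ii) implies (iii), which implies (i). Assume (i). The first half of (ii) is Proposition~\ref{prop:nec}. For the second half, let $\ell:X\times\R^k\to[0,1]$ vanish exactly on $A\times\{z_0\}$ and equal $1$ outside a compact set. Since $\ell\circ\varphi^t\to 0$ locally uniformly, $\mu:=\sup_{t\geq 0}\ell\circ\varphi^t$ is continuous. The Lyapunov function $\mu+\int_0^\infty e^{-t}\mu\circ\varphi^t\,\mathrm{d}t$ tends to $0$ along orbits and decreases strictly while it is positive. Its sublevel set at $1/2$ is compact, and the time of entrance into this set is continuous. That set is therefore a deformation retract of $X\times\R^k$, and hence a compact ANR. By West's theorem~\cite{West}, compact ANRs have the homotopy type of finite complexes. This proves (ii).

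A strong deformation retract $A$ is itself a compact ANR, so it satisfies (ii), again by West's theorem. The remaining implication is Proposition~\ref{prop:nec}.
\end{proof}

\section{Sealed complexes}
We now turn to the obstruction that separates Theorem~\ref{thm:ANR} from Theorem~\ref{thm:poly}. It comes from complexes that have no free faces, in the following strong sense.

\begin{Def}[Sealed complex]
A finite simplicial complex $D$ of dimension $d\geq 1$ is sealed when every closed $d$-simplex $\theta$ lies in $\mathring{\Delta}_\theta$ for some subcomplex $\Delta_\theta$ homeomorphic to the $d$-disk.
\end{Def}

A finely triangulated sphere is sealed. What makes the notion useful is that a sealed complex can be contractible.

\begin{Ex}[Bing's house]
\label{ex:house}
The house with two rooms~\cite{Bing} is a contractible $2$-complex. In any triangulation, the link of a vertex is a subdivided circle, theta graph or complete graph on four vertices~\cite[Sec.~1.1]{Matveev}. So every edge of a link lies on a cycle of that link. A triangle of the barycentric subdivision contains one original vertex $v$, lies in an original triangle $vab$, and misses the link of $v$. It thus lies in the interior of the cone from $v$ over a cycle through $ab$. Hence the barycentric subdivision is sealed.
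\end{Ex}

We write $H_c^*$ for integral \v{C}ech cohomology with compact supports. For a compact pair we have $H^*_c(F\setminus F')=\check{H}^*(F,F')$, so maps of compact pairs induce homomorphisms that depend only on the homotopy class. An open inclusion $V\subseteq V'$ induces $H_c^*(V)\to H_c^*(V')$. Let $O_r\subseteq\R^q$ be the open ball of radius $r$ about the origin, which is a point if $q=0$. We need two classical facts about compact Hausdorff spaces.
\begin{enumerate}[(D1)]
\item If $\dim F=q$, with $0\leq q<\infty$, there is a map $w:F\to\R^q$ such that $w^*:H^q_c(O_3)\to H_c^q(w^{-1}(O_3))$ is nonzero. This combines Alexandroff's theorem on essential maps with Hopf's extension theorem~\cite{Nagami}.
\item If $E$ maps to a space of dimension at most $j$, with fibres of dimension at most $q$, then $H^i_c(V)=0$ for all open $V\subseteq E$ and all $i>j+q$. This follows from the Leray spectral sequence~\cite[Ch.~IV]{Bredon}.
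\end{enumerate}

\subsection{Main result}
Throughout this subsection, $X$ is a locally compact metric space, $U\subseteq X$ is open, and $p:Y\to X$ is a locally trivial bundle whose fibre $Z$ is locally compact, Hausdorff and finite-dimensional. In the lemmas we assume that $p^{-1}(U)=U\times Z$. The case to keep in mind is $Y=X\times Z$. Let $\varphi$ be any semi-flow on $Y$.

Our first task is to count how many dimensions of the controller are actually in use. Define
\begin{align*}
\delta(y,t)&:=\diam\{p(\varphi^s(y)):0\leq s\leq t\},\\
I(y,t)&:=\textstyle\int_0^t\delta(y,s)\,\mathrm{d}s.
\end{align*}
Both functions are continuous and nondecreasing in $t$, and they have the same zero set. The set of \textit{moving states}
\begin{equation*}
\Mov:=\{y\in U\times Z:\delta(y,t)>0\text{ for some }t\}
\end{equation*}
is open. For $y\in\Mov$, the function $I(y,\cdot)$ is unbounded and strictly increasing wherever it is positive. So for $\eta>0$ there is a unique time $\tau(y,\eta)$ at which it equals $\eta$, and $\tau$ is continuous. Put $g_\eta(y):=\varphi^{\tau(y,\eta)}(y)$ and define the map
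\begin{align*}
e&:\Mov\to\mathcal{E}:=X\times Y^{(0,\infty)},\\
e(y)&:=\big(p(y),(g_\eta(y))_{\eta>0}\big).
\end{align*}
Here $\mathcal{E}$ has the product topology, so it is completely regular and Hausdorff. We write $p$ for its first projection as well.

The map $e$ forgets what the controller does before the $X$-coordinate starts to move. Indeed, if $\delta(y,t)=0$ then $\delta(y,t+s)=\delta(\varphi^t(y),s)$ for all $s\geq 0$. Hence, for $y\in\Mov$,
\begin{equation}
\label{equ:pause}
\delta(y,t)=0\ \Longrightarrow\ \varphi^t(y)\in\Mov,\ \ e(\varphi^t(y))=e(y).
\end{equation}

\begin{Lem}[Two deformations]
\label{lem:def}
For every compact $C\subseteq\Mov$ there are $\eta_0>0$, a compact set $C'$ with $C\subseteq C'\subseteq\Mov$, and homotopies $\psi_\eta,\psi'_\eta:e(C)\to e(C')$, $\eta\in[0,\eta_0]$, with the following properties. Both start at the inclusion. For $y\in C$ and $0<\eta\leq\eta_0$, the points $g_\eta(y)$ and $(p(y),p_Z(g_\eta(y)))$ lie in $C'$, and
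\begin{align*}
\psi_\eta(e(y))&=e(g_\eta(y)),\\
\psi'_\eta(e(y))&=e\big(p(y),p_Z(g_\eta(y))\big).
\end{align*}
\end{Lem}
\begin{proof}
The sets $R_\eta:=\{(y,t)\in C\times\Rp:I(y,t)\leq\eta\}$ are compact and decrease to $R_0$ as $\eta\downarrow 0$. The maps $\Phi(y,t):=\varphi^t(y)$ and $\Phi'(y,t):=(p(y),p_Z(\varphi^t(y)))$ are defined near $R_0$ and agree on $R_0$. By~\eqref{equ:pause} they send $R_0$ into the open set $\Mov$. So they send some $R_{\eta_0}$, with $\eta_0>0$, into $\Mov$. Let $C'$ be the union of the two images.

The map $(y,t)\mapsto(e(y),I(y,t))$ is a surjection from $R_{\eta_0}$ onto $e(C)\times[0,\eta_0]$. Both spaces are compact Hausdorff, so it is a quotient map. The maps $e\circ\Phi$ and $e\circ\Phi'$ are constant on its fibres. For $I(y,t)=0$ this is~\eqref{equ:pause}. For $I(y,t)=\eta>0$ it holds because $p(y)$ and $\varphi^t(y)=g_\eta(y)$ are coordinates of $e(y)$. The induced maps are $\psi$ and $\psi'$.
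\end{proof}

Suppose that $\Mov\neq\emptyset$. The number of dimensions in use is
\begin{equation}
\label{equ:q}
q:=\sup\,\dim e(C),
\end{equation}
where $C$ ranges over the nonempty compact subsets of $\Mov$ that lie in a single fibre $\{x\}\times Z$. The next lemma shows that $q$ is finite and is detected by a family of controller states.

\begin{Lem}[An essential family]
\label{lem:label}
We have $q<\infty$. Moreover, there are a point $x_0\in U$, a compact pair $(K,L)$ in $Z$ with $\{x_0\}\times K\subseteq\Mov$, and a map $w:\mathcal{E}\to\R^q$ such that $v(z):=w(e(x_0,z))$ satisfies $|v|\geq 2$ on $L$ and
\begin{equation*}
v^*:H^q_c(O_2)\to H^q_c(K\setminus L)\quad\text{is nonzero.}
\end{equation*}
\end{Lem}
\begin{proof}
Let $C\subseteq\Mov\cap(\{x_0\}\times Z)$ be compact and put $F:=e(C)$. By Lemma~\ref{lem:def}, for small $\eta>0$ we have
\begin{equation}
\label{equ:factor}
\psi'_\eta=e(x_0,\cdot)\circ\sigma_\eta,
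\end{equation}
where $\sigma_\eta:F\to Z$ is given by $\sigma_\eta(e(y)):=p_Z(g_\eta(y))$. As $\eta\downarrow 0$, the maps $\psi'_\eta$ converge uniformly to the inclusion of $F$ into the compact space $e(C')$. So, for small $\eta$, the fibres of $\sigma_\eta$ refine any given open cover of $F$. It follows that $\dim F\leq\sup_\eta\dim\sigma_\eta(F)$. The right-hand side is bounded in terms of $Z$ alone, so $q<\infty$.

Now choose $x_0$ and $C$ with $\dim F=q$. Take $w$ as in (D1) and extend it from the compact set $F$ to $\mathcal{E}$. Let $F':=F\cap\{|w|\geq 3\}$, and take $\eta>0$ so small that $|w\circ\psi'_s|\geq 2$ on $F'$ for all $s\leq\eta$. Then $w$ and $w\circ\psi'_\eta$ are homotopic as maps $(F,F')\to(\R^q,\R^q\setminus O_2)$, so both are nonzero in degree $q$. Put $K:=\sigma_\eta(F)$ and $L:=\sigma_\eta(F')$. By~\eqref{equ:factor} we have $w\circ\psi'_\eta=v\circ\sigma_\eta$, and hence $v^*\neq 0$.
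\end{proof}

\begin{Thm}[Rigidity]
\label{thm:main}
Let $X$ be a locally compact metric space, let $d\geq 1$, and let $U\subseteq X$ be open with $\dim U\leq d$. Suppose that every nonempty open subset of $U$ contains a topological copy of a $d$-dimensional sealed complex. Let $p:Y\to X$ be a locally trivial bundle whose fibre is a finite-dimensional locally compact Hausdorff space. Then every semi-flow $\varphi$ on $Y$ satisfies
\begin{equation*}
p(\varphi^t(y))=p(y)\quad\forall y\in p^{-1}(U),\ \forall t\geq 0.
\end{equation*}
\end{Thm}
\begin{proof}
After shrinking $U$ we may assume that $p^{-1}(U)=U\times Z$. Suppose that $\Mov\neq\emptyset$. Take $q,x_0,K,L,w,v$ from Lemma~\ref{lem:label} and put $\nu:=d+q$. We will find a small sealed complex $D$ such that all orbits starting in $D\times K$ leave its vicinity within a bounded time. We then show that some of them stay arbitrarily long.

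\textit{Step 1: choices.} Take a compact neighbourhood $G\subseteq U$ of $x_0$ with $G\times K\subseteq\Mov$ and
\begin{equation}
\label{equ:close}
|w(e(x,z))-v(z)|\leq 1\quad\forall(x,z)\in G\times K.
\end{equation}
In particular, $|w\circ e|\geq 1$ on $G\times L$.

By compactness there is a time $t^*$ such that $\delta(\cdot,t^*)$ has a positive lower bound on $G\times K$. So, for small $\rho>0$, the sets $\{(y,t):y\in G\times K,\ \delta(y,t)\leq\rho\}$ are compact. They decrease to a set on which~\eqref{equ:pause} applies. We can thus fix $\rho>0$ such that $y\in G\times K$ and $\delta(y,t)\leq\rho$ imply $\varphi^t(y)\in\Mov$ and
\begin{equation}
\label{equ:drift}
t\leq t^*,\qquad|w(e(\varphi^t(y)))-w(e(y))|<\tfrac14.
\end{equation}

Choose a $d$-dimensional sealed complex $D\subseteq G$ with $\diam D\leq\rho/2$. Apply Lemma~\ref{lem:def} to $C:=D\times K$, and write $E_0:=e(C)$ and $E:=e(C')$. Fix $\eta\in(0,\eta_0]$ such that, for all $s\leq\eta$, the map $\psi_s$ changes $w$ by less than $1/2$ and changes $p$ by less than
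\begin{equation}
\label{equ:small}
\min\big\{\rho/4,\ \textstyle\min_\theta\operatorname{dist}(\theta,\partial\Delta_\theta)\big\}.
\end{equation}
Here and below, $\theta$ denotes a $d$-simplex of $D$.

By~\eqref{equ:q}, the fibres of $p:E\to U$ have dimension at most $q$. Let $E_1\subseteq E_0$ be the part over the $(d-1)$-skeleton of $D$. Then (D2) gives
\begin{align}
H_c^{\nu+1}&=0\ \text{ on open subsets of $E$ and of $E_0$},\label{equ:top}\\
H_c^{\nu}&=0\ \text{ on open subsets of $E_1$}.\label{equ:skel}
\end{align}

\textit{Step 2: charged sets.} Let $\Delta$ be a subcomplex of $D$ homeomorphic to the $d$-disk, for instance a single $d$-simplex. Put
\begin{equation*}
\Omega_\Delta:=\{a\in E_0:p(a)\notin\partial\Delta,\ |w(a)|<1\}.
\end{equation*}
The map $e:\Delta\times K\to E_0$ sends $(\partial\Delta\times K)\cup(\Delta\times L)$ into $E_0\setminus\Omega_\Delta$. It therefore induces
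\begin{equation*}
\lambda_\Delta:H_c^\nu(\Omega_\Delta)\to H_c^\nu\big(\mathring{\Delta}\times(K\setminus L)\big).
\end{equation*}
We say that $\Delta$ \textit{charges} an open set $V\subseteq\Omega_\Delta$ when $\lambda_\Delta$ is nonzero on the image of $H^\nu_c(V)$. Every larger open subset of $\Omega_\Delta$ is then charged too.

On the image of $H_c^\nu(V)$, the map $\lambda_\Delta$ is computed by pulling back to the preimage of $V$ in $\Delta\times K$ and extending by zero. Suppose that $p(V)\subseteq\mathring{\theta}$. If $\theta\not\subseteq\Delta$, that preimage is empty and $V$ is not charged. If $\theta\subseteq\Delta$, it equals the preimage in $\theta\times K$. Moreover, the inclusion $\mathring{\theta}\times(K\setminus L)\subseteq\mathring{\Delta}\times(K\setminus L)$ induces an isomorphism on $H^\nu_c$, by the K\"unneth formula. So, when $p(V)\subseteq\mathring{\theta}\subseteq\Delta$,
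\begin{equation}
\label{equ:indep}
\Delta\text{ charges }V\iff\theta\text{ charges }V.
\end{equation}

Charged sets exist. For any $\theta$, let
\begin{equation*}
V_0:=\{a\in E_0:p(a)\in\mathring{\theta},\ |w(a)|<\tfrac14\}.
\end{equation*}
The map $(p,w):V_0\to\mathring{\theta}\times O_{1/4}$ is proper. By~\eqref{equ:close}, the straight-line homotopy from $(p,w)\circ e$ to $\mathrm{id}_\theta\times v$ on $\theta\times K$ keeps $(\partial\theta\times K)\cup(\theta\times L)$ outside $\mathring{\theta}\times O_{1/4}$. By Lemma~\ref{lem:label} and the K\"unneth formula, a generator of $H_c^\nu(\mathring{\theta}\times O_{1/4})$ has nonzero pull-back under $\mathrm{id}_\theta\times v$. Hence $\theta$ charges $V_0$.

\textit{Step 3: the support.} Let $T$ be the set of all $a\in E_0$ for which there is a $\theta$ such that $p(a)\in\mathring{\theta}$, $|w(a)|<1$, and $\theta$ charges every open neighbourhood of $a$ in $\Omega_\theta$. We claim that an open set $V$ charged by some $\Delta$ meets $T$.

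By~\eqref{equ:skel}, the map $H_c^\nu(V\setminus E_1)\to H^\nu_c(V)$ is onto. The set $V\setminus E_1$ is the disjoint union of the open sets $V_\theta:=V\cap p^{-1}(\mathring{\theta})$. So $\Delta$ charges some $V_\theta$. Then $\theta\subseteq\Delta$, and $\theta$ charges $V_\theta$ by~\eqref{equ:indep}. If $V_\theta$ missed $T$, it would be covered by open subsets that $\theta$ does not charge. A compactly supported class comes from the union of finitely many of these. By~\eqref{equ:top} and the Mayer--Vietoris sequence, a class of degree $\nu$ is then a sum of classes that come from single ones. So $\theta$ would not charge $V_\theta$, which proves the claim.

\textit{Step 4: the support is covered by its own image.} We claim that
\begin{equation}
\label{equ:cover}
\overline{T}\cap\{|w|<\tfrac12\}\subseteq\psi_\eta(\overline{T}).
\end{equation}
The right-hand side is compact, so it suffices to treat a point $a\in T$ with $|w(a)|<1/2$. Let $p(a)\in\mathring{\theta}$ and put $\Delta:=\Delta_\theta$. By the choice of $\eta$, the compact set $\bigcup_{s\leq\eta}\psi_s(E_0\setminus\Omega_\Delta)$ does not contain $a$. Let $W$ be any open neighbourhood of $a$ in $E$ that misses this set and satisfies $p(W\cap E_0)\subseteq\mathring{\theta}$. Then
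\begin{equation*}
\psi_s:(E_0,E_0\setminus\Omega_\Delta)\to(E,E\setminus W),\quad s\in[0,\eta],
\end{equation*}
is a homotopy of compact pairs. So $\lambda_\Delta\circ\psi_0^*=\lambda_\Delta\circ\psi_\eta^*$ on $H_c^\nu(W)$.

The restriction $H^\nu_c(W)\to H_c^\nu(W\cap E_0)$ is onto by~\eqref{equ:top}. Also, $\Delta$ charges $W\cap E_0$, by~\eqref{equ:indep} and because $a\in T$. Hence $\lambda_\Delta\circ\psi_0^*\neq 0$. On the other hand, $\psi_\eta^*$ factors through $H_c^\nu(\psi_\eta^{-1}(W))$. So $\Delta$ charges $\psi_\eta^{-1}(W)$, and by Step~3 the set $W$ meets $\psi_\eta(T)$. As $W$ can be arbitrarily small, \eqref{equ:cover} follows.

\textit{Step 5: orbits that stay too long.} By Steps~2 and~3 there is a point $a_0\in T$ with $|w(a_0)|<1/4$. Suppose that we have found $a_0,\dots,a_j\in\overline{T}$ with $\psi_\eta(a_{i+1})=a_i$ for all $i<j$. We show that this chain is traced by an actual orbit.

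Let $y\in\Mov$ be any state with $a:=e(y)\in E_0$. Since $g_s(y)$ is a coordinate of $a$, Lemma~\ref{lem:def} gives $g_s(y)\in\Mov$ and $e(g_s(y))=\psi_s(a)$ for $0<s\leq\eta$, even if $y\notin C$. For $t\leq\tau(y,\eta)$, either $p(\varphi^t(y))=p(a)$, or $\varphi^t(y)=g_s(y)$ with $s=I(y,t)\in(0,\eta]$. So, by~\eqref{equ:small}, the orbit from $y$ to $g_\eta(y)$ projects into the $\rho/4$-neighbourhood of $p(a)\in D$. In particular $\delta(y,\tau(y,\eta))\leq\rho/2$, and hence $\tau(y,\eta)\geq 2\eta/\rho$.

Now pick $y\in D\times K$ with $e(y)=a_j$ and apply this observation $j$ times in succession. We obtain a time $t\geq 2j\eta/\rho$ with $e(\varphi^t(y))=a_0$ and
\begin{equation*}
\delta(y,t)\leq\diam D+\rho/2\leq\rho.
\end{equation*}
By~\eqref{equ:drift} we get $2j\eta/\rho\leq t^*$ and $|w(a_j)|<1/2$. The second inequality and~\eqref{equ:cover} provide a further point $a_{j+1}$. So the chain can be continued indefinitely, which contradicts the first inequality. Therefore $\Mov=\emptyset$.
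\end{proof}

Note that no stability was assumed in Theorem~\ref{thm:main}. Time-varying closed loops are covered as well, because a clock only replaces $Z$ by $Z\times\Rp$.

\subsection{Examples}
We now show that the hypothesis of Theorem~\ref{thm:main} can hold for a space that is homotopically trivial, both locally and globally.

\begin{Ex}[A tree of houses]
\label{ex:tree}
Let $X_0$ be Bing's house, with some metric. Given $X_j$, choose a finite $2^{-j}$-dense subset. At each of its points attach, by a single point, a rescaled house of diameter at most $2^{-j}$. Call the result $X_{j+1}$, with distances measured through the attaching points. Let $\mathbb{B}$ be the completion of $\bigcup_jX_j$.

Sending houses to their attaching points defines $1$-Lipschitz retractions $r_j:\mathbb{B}\to X_j$ that move points by at most $2^{1-j}$. So $\mathbb{B}$ is compact and two-dimensional, and each of its nonempty open subsets contains a house.

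A house strongly deformation retracts onto any of its points. This gives a homotopy from $r_{i+1}$ to $r_i$, relative to $X_i$, with tracks of diameter at most $2^{-i}$. Concatenate these homotopies over all $i\geq j$, on time intervals that accumulate at $0$. The result is a strong deformation retraction of $\mathbb{B}$ onto the polyhedron $X_j$, whose tracks become uniformly small as $j\to\infty$. By Hanner's domination theorem~\cite{Hanner}, a compact metric space with such deformations is an ANR. Since $X_0$ is contractible, $\mathbb{B}$ is an absolute retract.
\end{Ex}

\begin{Cor}[Finitely many states do not suffice]
\label{cor:main}
The compact two-dimensional absolute retract $\mathbb{B}$ has the following properties.
\begin{enumerate}[(i)]
\item Every point of $\mathbb{B}$ is a strong deformation retract, its inclusion is a cofibration, and $Q\times\Rp$ stabilizes it.
\item For every finite-dimensional locally compact Hausdorff space $Z$, every semi-flow on $\mathbb{B}\times Z$ keeps the $\mathbb{B}$-coordinate constant. In particular, no finite-dimensional controller stabilizes any proper compact subset of $\mathbb{B}$.
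\end{enumerate}
\end{Cor}
\begin{proof}
An absolute retract strongly deformation retracts onto each of its points, so (i) follows from Theorem~\ref{thm:ANR}. For (ii), combine Example~\ref{ex:house} with Theorem~\ref{thm:main} for $U=\mathbb{B}$ and $d=2$.
\end{proof}

This obstruction can be inserted into any homotopy type.

\begin{Ex}[Wedges]
Let $A$ be a nonempty compact subset of a locally compact metric space $P$, and let $X$ be obtained by attaching $\mathbb{B}$ to $P$ at one point. Then $X$ strongly deformation retracts onto $P$, so the pairs $(X,A)$ and $(P,A)$ are homotopy equivalent. Theorem~\ref{thm:main} applies to $U=X\setminus P$, so no finite-dimensional controller stabilizes $A$ in $X$. Thus, even among finite-dimensional ANRs, no homotopy type of pairs guarantees a finite-dimensional stabilizing controller.
\end{Ex}

\begin{Rem}[Geodesic contractions]
In a compact uniquely geodesic space, moving at unit speed towards a given point, and stopping there, is a semi-flow. So, for nonempty compact finite-dimensional $Z$, the space $\mathbb{B}\times Z$ has no compatible uniquely geodesic metric. In particular it has no CAT(0) metric. In contrast, the product of a compact absolute retract with $Q$ is homeomorphic to $Q$~\cite{Chapman}, so $\mathbb{B}\times Q$ is homeomorphic to a convex subset of Hilbert space.
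\end{Rem}

Our last example shows that Theorem~\ref{thm:ANR} does not extend to all spaces covered by Theorem~\ref{thm:J}. It is a contractible fan that is not smooth, a kind of space familiar from continuum theory, \textit{cf.}~\cite{FGL}.

\begin{Ex}[A folded fan]
\label{ex:fan}
For $j\geq 1$ let $a_j:=(2,2^{1-j})$ and $b_j:=(1,3\cdot 2^{-j-2})$. Let $X\subset\R^2$ be the union of the segments $[0,a_j]$ and $[a_j,b_j]$ with the limit segment $[0,2]\times\{0\}$. This space is compact. Slide every point along its segment so that its first coordinate $x_1$ becomes $\min\{2,(1+s)x_1\}$, for $s\in[0,1]$, and then contract linearly. This shows that the origin is a strong deformation retract, so its inclusion is a cofibration.

Suppose that some controller stabilizes the origin. Follow the projected orbit of $((3/2,0),z_0)$ up to the first time $t_1$ at which $x_1=1/2$. It stays in the limit segment. Let $t_0<t_1$ be the last time at which $x_1=3/2$, and let $z$ be the controller state at that time. Then $x_1\leq 3/2$ on $[t_0,t_1]$. Let $c_j\in[a_j,b_j]$ be the point with $x_1=3/2$. By continuity, for large $j$ the orbit of $(c_j,z)$ has $x_1<2$ throughout the time span $t_1-t_0$ and ends with $x_1<1$. However, a path that starts at $c_j$ and avoids $a_j$ remains in $[a_j,b_j]$, where $x_1\geq 1$. Hence no controller, of any dimension, stabilizes the origin.
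\end{Ex}

\section{Future work}
Several questions remain open: (i) which finite-dimensional ANRs, beyond polyhedra, admit finite-dimensional stabilizing controllers, with homology manifolds as a natural test case; (ii) whether Theorem~\ref{thm:main} persists for countable-dimensional controllers, where the supremum in~\eqref{equ:q} need not be finite; and (iii) how many states continuous semi-flows on polyhedra really need. We have not tried to optimize the number $2n+4$ in Theorem~\ref{thm:poly}, and we do not know whether it can be replaced by a constant independent of $n$.

\end{document}
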